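# A Symmetry Proof of the Time-Consistency Theorem for Inequity-Averse Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite multistage stochastic decision processes, Gutjahr showed that global ex-post optimization and recursive ex-ante optimization are time-consistent. He also showed that global ex-ante optimization is time-consistent for the utilitarian measure, but not for the Rawlsian or the Gini-based measure. The paper gives a short, self-contained proof of these statements. Both negative results follow from one symmetric instance whose optimal strategies need not be computed. The argument applies to any number $n\ge2$ of individuals and to every symmetric aggregation function that is not a function of the average cost. As a supplement, it is shown that an equitable aggregation function yields a time-consistent global ex-ante policy if and only if it is constant or a strictly increasing function of the average cost.

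**Keywords:** Decision processes, equity, time consistency, stochastic optimization, symmetry

## 1 Introduction

A decision maker who cares about fairness under uncertainty can aggregate the expected costs of the affected individuals (the *ex-ante* approach), or take the expectation of their aggregated costs (the *ex-post* approach). If decisions are spread over several stages, the two approaches differ in whether a plan survives re-optimization after a random event has been observed. The main result of [Gutjahr, 2021], stated there as Propositions 1–5, consists of four assertions:

- **(A)** The Global Ex-Post Policy is time-consistent for every equitable aggregation function.
- **(B)** The Global Ex-Ante Policy is not time-consistent for the Rawlsian measure, nor for the Gini-based measure $\mu+\lambda\Delta$ with $0<\lambda\le1/2$.
- **(C)** The Global Ex-Ante Policy is time-consistent for the utilitarian measure $\mu$.
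- **(D)** The Recursive Ex-Ante Policy is time-consistent for every equitable aggregation function.

The original proof of (A) encodes the problem as a Markov Decision Process and invokes Bellman's principle. For (B), a numerical instance with two individuals is solved twice, once for each measure. The proof of (D) is omitted.

The simplification offered here lies mainly in (B). Suppose that in each scenario, the decision maker chooses between a cyclic shift of a fixed cost vector and the equal division of its total. Before the scenario is known, "always the shift" and "always the equal division" give the same expected costs. Afterwards, the same one of the two actions is strictly better in every scenario, unless the aggregation function is indifferent between them. A time-consistent policy therefore requires this indifference. The argument uses only symmetry, and it treats both measures and all $n\ge2$ at once. Assertions (A), (C) and (D) are proved directly from the definitions, by standard arguments for which no novelty is claimed.

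The paper is organized as follows. Section 2 describes earlier work, and Section 3 fixes the model. Section 4 proves (A)–(C), and Section 5 proves (D). Section 6 adds two refinements on which these proofs do not depend. Section 7 concludes. The shelter application of [Gutjahr, 2021] and its price-of-fairness bounds are not considered.

## 2 Related Literature

The conflict between ex-ante fairness and later choice goes back to [Diamond, 1967]; see also [Machina, 1989] and [Trautmann and Wakker, 2010]. The closest ancestor of our instance is the example of the twins in [Myerson, 1981], which compares an equal outcome with a coin toss between two mirror-image outcomes. We use $n$ cyclic shifts in place of the two mirror images, and we put the equal outcome exactly at the mean. The second choice is what removes the calculations. A numerical example of inconsistency for a generalized Gini function is given in [Siddique et al., 2020, Example 3.2].

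The lottery that puts each individual in each position with equal probability is due to [Harsanyi, 1953]. It is well known that consistency requirements lead towards utilitarianism. [Hammond, 1988, Hammond, 1996] derive expected utility and utilitarian criteria from consistent, continuous behavior in decision trees. [Bommier and Zuber, 2009] show that the Pareto principle and time consistency restrict the possible degrees of inequality aversion. Utilitarian conclusions are obtained without assuming expected utility in [McCarthy et al., 2020] and [Gustafsson et al., 2023]. Our Proposition 2 is a relative of these results, formulated for policies rather than for preference orders. Proposition 6 resembles the "collapse to the mean" of law-invariant functionals along a zero-mean direction, cf. [Liebrich, 2026].

The exchange argument for (A) is the usual justification of the principle of [Bellman, 1957]. A general version for strictly monotone functionals can be found in [Pichler et al., 2019, Proposition 3.6]. The recursive policy in (D) rests on the consistent planning of [Strotz, 1955]. None of the results cited in this section is used in the proofs.

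## 3 Problem Formulation

We use the model of [Gutjahr, 2021]. The number $n$ of individuals is fixed. An *instance* $P$ with $T\ge1$ stages consists of:

- finite action sets $\mathcal X_1,\dots,\mathcal X_T$ and a nonempty set $\mathcal Y\subseteq\mathcal X_1\times\dots\times\mathcal X_T$ of feasible action sequences;
- a finite set $S=S_1\times\dots\times S_{T-1}$ of scenarios (a single point if $T=1$), with probabilities $p_s>0$;
- cost vectors $f(x,s)\in\mathbb R^n$ for $x\in\mathcal Y$ and $s\in S$.

The event $s_t$ is observed between the actions $x_t$ and $x_{t+1}$. Events of different stages may be dependent.

**Definition 1.** A *strategy* is a map $Z=(Z_1,\dots,Z_T):S\to\mathcal Y$ such that $Z_t(s)$ depends only on $s_1,\dots,s_{t-1}$. A *policy* $\pi$ assigns to each instance $P$ a nonempty set $\pi(P)$ of strategies.

Cost vectors are scored by an *aggregation function* $\mathcal I:\mathbb R^n\to\mathbb R$. It is *symmetric* if it is invariant under permutations of the components. It is *equitable* if it is symmetric, nondecreasing, and never decreased by moving cost from one individual to another whose cost is already higher. The Rawlsian measure is $\max$. The utilitarian measure $\mu$ and Gini's mean absolute difference $\Delta$ are given by

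$$\mu(a)=\frac1n\sum_{i=1}^n a_i,\qquad \Delta(a)=\frac1{n^2}\sum_{i,j=1}^n|a_i-a_j|.$$

**Definition 2.** The *Global Ex-Ante* (GEA) Policy and the *Global Ex-Post* (GEP) Policy assign to $P$ the set of all strategies that minimize, respectively,

$$\mathrm{ante}_P(Z)=\mathcal I\Big(\sum_{s\in S}p_s\,f(Z(s),s)\Big)\qquad\text{and}\qquad \mathrm{post}_P(Z)=\sum_{s\in S}p_s\,\mathcal I\big(f(Z(s),s)\big).$$

Minimizers exist because there are only finitely many strategies.

**Definition 3.** Let $T\ge2$, let $x_1$ be the first component of some feasible sequence, and let $s_1\in S_1$ have marginal probability $p_{(s_1)}$. The *reduced instance* $P(x_1,s_1)$ has the stages $2,\dots,T$, the feasible set $\{x':(x_1,x')\in\mathcal Y\}$, the probabilities $p_{(s_1,s')}/p_{(s_1)}$, and the costs $f((x_1,x'),(s_1,s'))$.

Fixing $s_1$ in $(Z_2,\dots,Z_T)$ gives a strategy $Z^{[s_1]}$ for $P(Z_1,s_1)$, the *continuation* of $Z$. Conversely, a feasible first action together with an arbitrary continuation for each $s_1$ defines a strategy for $P$. Indeed, feasibility is checked scenario by scenario, and all actions after the first may depend on $s_1$.

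**Definition 4.** A policy $\pi$ is *time-consistent* if for every instance $P$ with $T\ge2$, every $Z\in\pi(P)$ and every $s_1\in S_1$, some strategy in $\pi(P(Z_1,s_1))$ begins with the action $Z_2(s_1)$.

In particular, $\pi$ is time-consistent if

$$Z^{[s_1]}\in\pi\big(P(Z_1,s_1)\big)\qquad\text{for all such }P,\ Z\text{ and }s_1. \tag{1}$$

## 4 Time Consistency

We begin with the ex-post case.

**Proposition 1.** For every $\mathcal I:\mathbb R^n\to\mathbb R$, the GEP policy is time-consistent.

*Proof.* Grouping the scenarios by their first event gives

$$\mathrm{post}_P(Z)=\sum_{s_1\in S_1}p_{(s_1)}\,\mathrm{post}_{P(Z_1,s_1)}\big(Z^{[s_1]}\big).$$

Replacing one continuation by a strictly better one lowers one term of this sum and leaves the others unchanged. Hence all continuations of an optimal $Z$ are optimal, which is (1). $\square$

For the ex-ante case, write $\bar a=(\mu(a),\dots,\mu(a))$, and let $\sigma(a_1,\dots,a_n)=(a_2,\dots,a_n,a_1)$ be the cyclic shift. In $n$ shifts, each component visits each position once, so

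$$\frac1n\sum_{s=1}^n\sigma^s a=\bar a. \tag{2}$$

**Proposition 2.** If $\mathcal I$ is symmetric and $\mathcal I(a)\ne\mathcal I(\bar a)$ for some $a\in\mathbb R^n$, then the GEA policy is not time-consistent.

*Proof.* Take $T=2$, a single first-stage action, and equally likely scenarios $s=1,\dots,n$. In scenario $s$, the second-stage action $0$ costs $\bar a$, and the action $1$ costs $\sigma^sa$. By symmetry, the same action $j\in\{0,1\}$ is the unique optimum of every reduced instance. If the policy were time-consistent, "always $j$" would therefore be the one and only optimal strategy. But by (2), "always $0$" and "always $1$" have the same expected cost vector $\bar a$, so if one of them is optimal, both are. $\square$

**Proposition 3.** For every $n\ge2$, the GEA policy is not time-consistent for $\mathcal I=\max$, nor for $\mathcal I=\mu+\lambda\Delta$ with any $\lambda>0$.

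*Proof.* Both functions are symmetric, and both satisfy $\mathcal I(a)>\mu(a)=\mathcal I(\bar a)$ whenever the components of $a$ are not all equal. Apply Proposition 2. $\square$

The restriction $n\ge2$ is necessary, since both functions equal $\mu$ for $n=1$.

**Proposition 4.** For $\mathcal I=\mu$, the GEA policy is time-consistent.

*Proof.* Since $\mu$ is linear, $\mathrm{ante}_P=\mathrm{post}_P$ for every $P$. Apply Proposition 1. $\square$

This proves (A), (B) and (C).

## 5 The Recursive Ex-Ante Policy

Fix a linear order $\preceq$ on $\mathbb R^n$ for breaking ties. The *Recursive Ex-Ante* (REA) Policy of [Gutjahr, 2021] assigns to each instance $P$ a set of strategies and an evaluation vector $v(P)$, by recursion on $T$:

1. For each feasible first action $x_1$, let $\beta(x_1)$ be its cost vector if $T=1$, and let $\beta(x_1)=\sum_{s_1}p_{(s_1)}\,v(P(x_1,s_1))$ if $T\ge2$.
2. Among the vectors $\beta(x_1)$ with the smallest value of $\mathcal I$, let $v(P)$ be the $\preceq$-least.
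3. Propose the strategies $Z$ with $\beta(Z_1)=v(P)$ for which, if $T\ge2$, each continuation $Z^{[s_1]}$ is proposed for $P(Z_1,s_1)$.

By induction on $T$, the proposed set is nonempty, so this defines a policy.

**Proposition 5.** For every $\mathcal I:\mathbb R^n\to\mathbb R$ and every tie-break order, the REA policy is time-consistent.

*Proof.* Step 3 imposes (1). $\square$

This proves (D) and completes the proof of the main result.

## 6 Two Refinements

The proof of Proposition 2 exploits a tie between two strategies, whereas in the counter-example of [Gutjahr, 2021] no optimal strategy survives re-optimization. We show that this sharper failure also follows from symmetry alone. We then determine all equitable aggregation functions with a time-consistent GEA policy.

Both arguments use the following two-stage instance $Q(b,c,z,q)$, where $b,c,z\in\mathbb R^n$ and $0<q<1$. There is a single first-stage action, and the second-stage actions are $0$ and $1$.

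- Scenario 1 has probability $q$. In it, action $0$ costs $b$ and action $1$ costs $c$.
- Scenario 2 has probability $1-q$. In it, both actions cost $(z-qb)/(1-q)$.

The expected cost vector of a strategy is $z$ if it takes action $0$ in scenario 1, and $z+q(c-b)$ otherwise.

**Proposition 6.** Let $\mathcal I$ be symmetric, with $\mathcal I(a)\ne\mathcal I(\bar a)$ for some $a$. Then there is an instance with two stages and two equally likely scenarios in which every GEA-optimal strategy prescribes, in scenario 1, an action that is not optimal for the reduced instance.

*Proof.* Name the vectors $a$ and $\bar a$ as $b$ and $c$ in such a way that $\mathcal I(b)<\mathcal I(c)$, and put $d=c-b$. Define

$$z_0=b,\qquad z_{k+1}=z_k+\tfrac12\,\sigma^{\lfloor k/2\rfloor}d\qquad(k=0,\dots,2n-1).$$

Then $z_2=c$. Since $\mu(d)=0$, Eq. (2) gives $z_{2n}=b$. Thus $\mathcal I(z_{2n})<\mathcal I(z_2)$, and so $\mathcal I(z_{k+1})<\mathcal I(z_k)$ for some $k$.

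Put $j=\lfloor k/2\rfloor$ and consider $Q(\sigma^jb,\sigma^jc,z_k,\tfrac12)$. Its two expected cost vectors are $z_k$ and $z_{k+1}$, so every optimal strategy takes action $1$ in scenario 1. In the reduced instance, action $0$ is strictly better, because $\mathcal I(\sigma^jb)=\mathcal I(b)<\mathcal I(c)=\mathcal I(\sigma^jc)$. $\square$

**Proposition 7.** For an equitable aggregation function $\mathcal I$, the following are equivalent:

(i) The GEA policy for $\mathcal I$ is time-consistent.

(ii) $\mathcal I=\varphi\circ\mu$, where $\varphi:\mathbb R\to\mathbb R$ is constant or strictly increasing.

(iii) The GEA policy for $\mathcal I$ is the GEP policy for some equitable aggregation function.

*Proof.* Assume (i), and let $\mathbf 1=(1,\dots,1)$. By Proposition 2, $\mathcal I=\varphi\circ\mu$ with the nondecreasing function $\varphi(t)=\mathcal I(t\mathbf 1)$. Suppose that $\varphi$ is neither constant nor strictly increasing. Then $\varphi(r)<\varphi(r')$ for some $r<r'$, and $\varphi$ is constant on an interval $[t,t']$ with $t<t'$. Choose $q\in(0,1)$ with $q(r'-r)\le t'-t$.

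In $Q(r\mathbf 1,r'\mathbf 1,t\mathbf 1,q)$, every strategy has the ex-ante value $\varphi(t)$, so every strategy is optimal. This includes those taking action $1$ in scenario 1, although only action $0$ is optimal in that reduced instance. This contradicts (i), and (ii) follows.

Assume (ii). If $\varphi$ is strictly increasing, the GEA policy for $\mathcal I$ has the same minimizers as the GEA policy for $\mu$, which is the GEP policy for $\mu$. If $\varphi$ is constant, both the GEA policy and the GEP policy for $\mathcal I$ propose all strategies. In either case (iii) holds.

Finally, (iii) implies (i) by Proposition 1. $\square$

## 7 Conclusions

The time-consistency results of [Gutjahr, 2021] follow from two elementary observations. The ex-post objective is a positively weighted sum over the branches of the decision tree. The ex-ante objective cannot distinguish an equal division from a uniformly random rotation of an unequal one. The second observation replaces the numerical counter-examples and extends them to every symmetric aggregation function that does not depend on the average cost alone. Within the equitable aggregation functions, a global ex-ante policy is time-consistent exactly when it is also a global ex-post policy.

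These statements concern consistency over all finite instances with real costs. For a restricted family of instances, such as those of a particular location-allocation model, the question has to be examined separately.
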